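# Complex-Laplacian maneuvers with polynomial gain and overshoot on every undirected 2-rooted graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex-Laplacian formation control stabilizes and maneuvers a planar shape without communication or a common frame, provided that suitable gains are "sufficiently large". This paper bounds their size. Consider single-integrator agents, any undirected 2-rooted graph, and any shape with distinct points. We construct constant weights of modulus at most one for which the time constant, the overshoot and the disturbance amplification are all bounded by a fixed polynomial in the aspect ratio of the shape, independently of the graph. A polynomial gain then suffices for arbitrary time-varying translations, rotations and scalings at unit rate. The design is explicit and is carried out offline. The degree of the polynomial is large and is not optimized. We also show that a polynomial dependence on the aspect ratio is unavoidable, and that on some directed 2-rooted graphs every choice of weights has a time constant or an overshoot that is exponential in the number of agents.

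## 1 Introduction

A formation controller is useful for a swarm only if its performance degrades moderately as the swarm grows. For consensus, polynomial bounds on the convergence time are available on every connected undirected graph [13]. The situation is different when the agents must display a shape without exchanging messages or sharing an orientation.

The complex Laplacian of Lin, Wang, Han and Fu [11] solves this task with a linear, memoryless and globally convergent law. Its graph condition is 2-rootedness; see [12] for directed graphs. García de Marina [7] showed that a modification of the weights makes the shape translate, rotate and scale, if a gain $h$ is large enough. However, these results do not say how the performance scales. The stabilizing diagonal matrix $K$ comes from the Fisher–Fuller–Ballantine argument [6,3], which introduces a new time scale for every agent. The condition on $h$ in [7] involves the Jordan form of the resulting closed loop.

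In this paper, we prove that on undirected graphs the condition for stability already gives polynomial performance. Let $\Delta$ be the ratio between the largest and the smallest distance in the desired shape. For every undirected 2-rooted graph, we design weights of modulus at most one such that

$$\text{shape error}(t)\le P\,e^{-t/P}\,\text{shape error}(0),\qquad P=(2\Delta)^C,$$

where $C$ is an absolute constant. The same $P$ bounds the effect of disturbances, and $h=2P$ suffices for maneuvers at unit rate. For $n$ agents that evenly fill a disc or a segment, $P$ is a polynomial in $n$. To our knowledge, no subexponential bound was available for general 2-rooted graphs.

The main difficulty is the propagation of errors, as in string instability [14]. A 2-rooted graph can be built by attaching paths to earlier paths. If the two ends of a path are close, then it can amplify their errors by a factor of order $\Delta$, and such factors multiply. We construct a decomposition of logarithmic depth in which each level costs only a constant factor in a frequency-dependent norm, except for at most one resonant level. The construction borrows cycle separators [9], hierarchical bases [15], doubling search [2], singular perturbations [10], and the use of separators to obtain logarithmic depth [1].

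This paper is organized as follows. Sections 2–4 introduce the notation, the control law and the modified Laplacian. Section 5 designs the weights and proves the main result, Theorem 8. Section 6 presents applications, lower bounds and comparisons, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and graph theory

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $X^T$ for the transpose, and $X^H$ for the conjugate transpose. The graph $\mathcal G=(\mathcal V,\mathcal E)$ has $n\ge3$ nodes, and $\mathcal N_i$ is the set of neighbors of $i$. It is undirected, except in Proposition 10(2). Paths are simple, and we identify a set of nodes with the subgraph that it induces.

The graph is *2-rooted* if there are two nodes, the *roots*, such that every other node $i$ can be reached from a root after the deletion of any one node different from $i$.

We use Menger's theorem: the maximum number of disjoint paths between two sets equals the minimum number of nodes that meet all paths between them. We also use its fan version, for paths that share only their initial node.

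### 2.2 Frameworks and desired shape

The configuration is $p\in\mathbb C^n$. The reference shape $p^*$ has distinct entries and its centroid at the origin. The *desired shape* is

$$\mathcal S=\{c_1\mathbf 1_n+c_2p^*:\ c_1,c_2\in\mathbb C\}.$$

We abbreviate $q_i=p_i^*$, and the distance between two nodes always means $|q_i-q_j|$. Diameters of sets of nodes refer to this distance. We scale $p^*$ so that the smallest distance is $1$. The largest is then the *aspect ratio* $\Delta$. Comparing areas gives $n\le(2\Delta+1)^2$.

The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line. A quantity is *polynomial* if it is at most $(2\Delta)^C$.

## 3 Agents' dynamics and shape stabilization

The agents obey $\dot p_i=u_i+\eta_i$, where $\eta$ is a bounded measurable disturbance. The static formation law is

$$u_i=-hk_i\sum_{j\in\mathcal N_i}\omega_{ij}(p_i-p_j),\qquad\text{i.e.,}\qquad u=-hKLp, \tag{1}$$

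with $h>0$, $K=\operatorname{diag}(k_i)$ complex, and $L\mathbf 1_n=Lp^*=0$. We allow zero weights.

We call a square matrix $A$ *tame* if $\|A\|$ and $\sup_{\operatorname{Re}s\ge0}\|(sI+A)^{-1}\|$ are polynomial. The identity $s(sI+A)^{-1}=I-A(sI+A)^{-1}$ then gives

$$\|(sI+A)^{-1}\|\le\frac{(2\Delta)^C}{1+|s|},\qquad \operatorname{Re}s\ge0. \tag{2}$$

The following standard argument increases the degree of the polynomial. We use it only twice.

**Lemma 1.** *Let $\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}$ have polynomial norm. If $A_{22}$ and $A_0=A_{11}-A_{12}A_{22}^{-1}A_{21}$ are tame, then multiplying the second block row by a suitable polynomial $\gamma\ge1$ gives a tame matrix.*

*Proof.* After multiplying the row and adding $sI$, the Schur complement is

$$sI+A_0+\frac s\gamma A_{12}\Big(\frac s\gamma I+A_{22}\Big)^{-1}A_{22}^{-1}A_{21}.$$

The last term has norm at most $(2\Delta)^C|s|/\gamma$. By (2), its product with $(sI+A_0)^{-1}$ has norm at most $1/2$ for a polynomial $\gamma$. The Neumann series and the block inversion formula finish the proof. ∎

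## 4 Modified Laplacian matrix

Let $v(t)\in\mathbb C$ be a commanded translational velocity in the frame of the shape. Let the real and imaginary parts of $\lambda(t)\in\mathbb C$ be the commanded scaling and angular rates. Both are measurable, and we set

$$\nu=\sup_t\big(|\lambda(t)|+|v(t)|/\Delta\big).$$

Following [7], agent $i$ picks any neighbor $j$ and replaces $hk_i\omega_{ij}$ by $hk_i\omega_{ij}-\mu_{ij}$, where $\mu_{ij}=(v+\lambda q_i)/(q_i-q_j)$. The closed loop is

$$\dot p=(-hKL+M(t))p+\eta,\qquad M\mathbf 1_n=0,\qquad Mp^*=v\mathbf 1_n+\lambda p^*, \tag{3}$$

and $\|M\|\le2\sqrt n\,\Delta\nu$.

In our design, the roots have zero rows in $L$. Every other node $c$ is interior to exactly one selected path. If $l$ and $r$ are its neighbors on that path, then its *tension* is

$$(Lx)_c=\frac{x_c-x_l}{q_c-q_l}-\frac{x_r-x_c}{q_r-q_c}=d\,(x_c-\alpha x_l-\beta x_r), \tag{4}$$

where

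$$\alpha=\frac{q_r-q_c}{q_r-q_l},\qquad \beta=\frac{q_c-q_l}{q_r-q_l},\qquad d=\frac{q_r-q_l}{(q_c-q_l)(q_r-q_c)}. \tag{5}$$

Note that $\Delta^{-2}\le|d|\le2$.

We will repeatedly use the following *elimination rule*. If the tensions vanish strictly between two nodes of a path, then $x_i=f(q_i)$ along that stretch for one affine function $f(z)=c_1+c_2z$. The remaining tensions are then given by (4) for the path with the eliminated nodes skipped.

## 5 Shape maneuvering

### 5.1 Gains for a single path

**Lemma 2.** *Consider a path $0,1,\dots,m$, and let $S$ map $(x_1,\dots,x_{m-1})$ to the tensions when $x_0=x_m=0$. There is a diagonal $K$ of polynomial norm such that $KS$ is tame.*

*Proof.* We cut the path recursively at all its interior nodes, and then read the gains from the cuts. A *branch* is a nested sequence of pieces in this recursion.

*Views.* A *view* $o$ is a closed disc with center $z_o$ and radius $\rho_o$. Set

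$$N_o(z)=\Big(\rho_o+\frac{|z-z_o|^2}{\rho_o}\Big)^{1/2},\qquad \delta_o(i,j)=\frac{|q_i-q_j|}{N_o(q_i)N_o(q_j)}.$$

This is the chordal metric of the Riemann sphere in the coordinate $(z-z_o)/\rho_o$, so $\delta_o\le1$. If $q_i$ and $q_j$ lie in the disc, then $\delta_o(i,j)\ge|q_i-q_j|/(2\rho_o)$. If $q_i$ lies in the disc and $|q_j-z_o|\ge2\rho_o$, then $\delta_o(i,j)>1/4$. The triangle inequality also gives

$$N_o\le\chi(o,o')N_{o'},\qquad \chi(o,o'):=\frac{\rho_o+\rho_{o'}+|z_o-z_{o'}|}{\sqrt{\rho_o\rho_{o'}}}\ge2. \tag{6}$$

*Cuts in one view.* Fix a view, and write $\delta=\delta_o$ and $\theta=1/64$. A cut of the piece $[l,r]$ at $c$ is *legal* if $\delta(c,l),\delta(c,r)\ge\theta$. A *witness* is a node of the piece for which both distances are at least $2\theta$.

Let $j$ be a median interior node. We claim that, after at most four legal cuts, no piece that has $j$ in its interior has a witness.

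If the cut at $j$ is legal, make it. If $j$ is within $\theta$ of both ends, first cut at a witness. By symmetry, it remains to treat a piece with a witness $c$ and $\delta(j,r)<\theta\le\delta(j,l)$. Let $u\ge c$ be its last node with $\delta(u,r)\ge2\theta$. Cut at $u$ if this is legal. Otherwise $\delta(u,l)<\theta$, and we may cut at $c$ and then at $u$. The piece $[u,r]$ has no witness. If $j<u$, then the ends of its piece are among $l,c,u$, so the cut at $j$ is now legal. This proves the claim.

A *stage* repeats this operation until no piece has a witness. Along a branch, every repetition except the last of each stage at least halves the number of interior nodes. Hence a branch with $b$ stages has $O(b+\log n)$ cuts.

*Choice of the views.* Pieces without interior nodes are dropped. A *phase* starts with a piece contained in a view of radius $\rho$. The first phase uses center $q_0$ and radius $\Delta$.

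Run a stage in this view. In a resulting piece $[l,r]$, every node is within $\rho/16$ of an end. If $|q_l-q_r|\le\rho/4$, start a new phase with center $q_l$ and radius $\rho/2$. This change has $\chi\le4$.

Otherwise, the piece consists of two clusters at distance more than $\rho/8$. For each cluster we keep a disc that is centered at one of its nodes and contains its part of the current piece. Both radii are initially $\rho/16$.

Suppose that we run a stage in one of these discs. The chordal distance between the clusters exceeds $1/4$, so a resulting piece that meets both clusters has one end in each. Since it has no witness, we can replace that disc by one that is $16$ times smaller, centered at the corresponding end.

We proceed in rounds $k=1,2,4,\dots$. Round $k$ consists of $k$ stages for the first cluster and then $k$ stages for the second. It reduces both radii from $16^{-k}\rho$ to $16^{-2k}\rho$. As soon as a piece lies in one cluster, it starts a new phase in the current disc of that cluster.

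Shrinking a disc has $\chi\le9$. Round $k$ involves at most three other changes of view, each with $\chi\le4\cdot16^{2k}$. Thus the product of the factors $\chi$ in a phase that stops in round $k$ is $2^{O(k)}$. The next phase, if there is one, has radius at most $16^{-k}\rho$. Moreover, $16^{-k}\rho\ge1/2$, because a piece with an interior node has two nodes in one disc.

Every phase has radius at least $1/2$, so these bounds telescope. The product of all the factors $\chi$ on a branch is therefore polynomial. Since $\chi\ge2$, a branch has $O(\log2\Delta)$ stages, and hence $O(\log2\Delta)$ cuts.

*Gains.* For an interior node $c$, let $[l,r]$ be the piece that is cut at $c$, and define $\alpha_c,\beta_c,d_c$ by (5). Set $E_{cl}=\alpha_c$ and $E_{cr}=\beta_c$, with all other entries zero and the columns $0,m$ omitted. We have

$$\frac{(x_c-x_l)^2}{q_c-q_l}+\frac{(x_r-x_c)^2}{q_r-q_c}=\frac{(x_r-x_l)^2}{q_r-q_l}+d_c(x_c-\alpha_cx_l-\beta_cx_r)^2 .$$

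Summing over all the cuts and using $S=S^T$ gives

$$S=(I-E)^T\operatorname{diag}(d_c)(I-E).$$

Let $o_c$ be the view in which $[l,r]$ was created, or the initial view for the first cut. Let $\Lambda_c$ be the product of the factors $\chi$ on its branch up to $o_c$, and let $n_c$ be the number of earlier cuts on that branch. Choose $\sigma_c\in\mathbb C$ such that

$$|\sigma_c|=513^{\,n_c}\Lambda_cN_{o_c}(q_c),\qquad t_c:=\sigma_c^2d_c>0 .$$

By (6) and the bounds above, $|\sigma_c|^{\pm1}$ and $t_c^{\pm1}$ are polynomial. Put $\Sigma=\operatorname{diag}(\sigma_c)$, $T=\operatorname{diag}(t_c)$, $K=\Sigma^2$ and $F=\Sigma^{-1}E\Sigma$.

If $E_{cj}\ne0$, then $[l,r]$ was created by a legal cut, so $\delta_{o_c}(l,r)\ge\theta$. Hence $|E_{cj}|\le64N_{o_c}(q_c)/N_{o_c}(q_j)$, and (6) yields

$$|F_{cj}|\le64\cdot513^{-(n_c-n_j)}.$$

Each row has at most two entries. Each column has at most two entries for each positive value of $n_c-n_j$. Therefore all absolute row and column sums are at most $1/4$, and $\|F\|\le1/4$.

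The matrix $J=T^{1/2}(I-F)\Sigma^{-1}$ has polynomial condition number, and

$$JKSJ^{-1}=T^{1/2}(I-F)(I-F)^TT^{1/2}.$$

The Hermitian part of the right-hand side is at least $\frac7{16}T$. Consequently, $KS$ is tame. ∎

### 5.2 Weights design

We now select the paths that define $L$. We grow a set $W$ of *placed* nodes, which initially consists of the roots.

A *pocket* is a component $U$ of $\mathcal G-W$. Let $Z\subset W$ be its set of neighbors, and let $D=\operatorname{diam}(U\cup Z)$. An *ear* of $U$ is a path with distinct ends in $Z$ and nonempty interior in $U$. Part (2) of the next lemma is a cycle separator theorem of the kind proved in [9].

**Lemma 3.** *Let $\mathcal G$ be 2-rooted, and let $U$ be a pocket.*

1. *Let $\Gamma$ be a node, an edge or a cycle of $U$. There are two paths from $\Gamma$ to distinct nodes $a,b\in Z$, with interiors in $U\setminus\Gamma$, that are disjoint except for sharing $\Gamma$ when it is a node. Given such a pair and $t\in Z\setminus\{a,b\}$, there is another pair that ends at $\{t,a\}$ or at $\{t,b\}$. In particular, we can obtain $|q_a-q_b|\ge\frac14\operatorname{diam}Z$.*
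2. *Some node, edge or cycle of $U$ meets every connected subset of $U$ with more than $|U|/2$ nodes.*

*Proof.* (1) The paths exist by Menger's theorem. Follow a path from $t$ through $U$ until it first meets $\Gamma$ or one of the two paths. If it meets one of the paths, use it to replace the outer part of that path. Otherwise, use it to replace either path. If $|q_a-q_b|<\frac14\operatorname{diam}Z$, apply this exchange with $|q_t-q_a|\ge\frac12\operatorname{diam}Z$.

(2) Call these subsets *heavy*. Any two heavy sets intersect. Start a path anywhere in $U$, and extend it into the heavy component of its complement as long as there is one. This component is always adjacent to the last node, so we obtain a path that meets all heavy sets. Trim its ends while this property persists.

If at most two nodes remain, we are done. Otherwise, one heavy set meets the path only at its first node, and another meets it only at its last node. Their union is connected and closes the path into a cycle. ∎

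**Definition 4.** An *extension* in a pocket $U$ places an ear $R$ whose ends $a,b$ satisfy

$$|q_a-q_b|\ge\tfrac1{12}\operatorname{diam}Z. \tag{7}$$

One or two interior nodes of $R$, the *hinges*, divide it into *legs*. A leg is *long* if its ends are at distance at least $D/240$. We require one of the following.

- *Type I.* There is one hinge. At least one leg is long, and a leg that is not long is a single edge.
- *Type II.* There are two hinges, namely the neighbors of $a$ and $b$ on $R$. All three legs are long, and $|q_a-q_b|\ge D/240$.

The extension may also place up to two further paths in $U$, called *braces*, whose interiors are not yet placed. The first has both ends on one leg. The second has its ends on that leg or on the first brace.

A leg that carries braces has two nodes in $U$, so it is long. The *generation* of an extension is $1$ for the initial pockets. Otherwise, it is one more than the generation of the extension that created its pocket.

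We call a pocket *wide* if $\operatorname{diam}Z\ge D/20$, and *narrow* otherwise.

In a wide pocket, every ear with $\ell:=|q_a-q_b|\ge\frac14\operatorname{diam}Z$ gives an extension in which the whole interior of the ear lies in one leg. Indeed, let $a'$ and $b'$ be the neighbors of $a$ and $b$ on the ear, and note that $\ell/3\ge D/240$. If $|q_{a'}-q_b|\ge\ell/3$, take the hinge $a'$. Otherwise, if $|q_{b'}-q_a|\ge\ell/3$, take the hinge $b'$. In the remaining case, $a'$ and $b'$ give Type II.

In a narrow pocket, call a node of $U$ *remote* if its distance to $Z$ is at least $D/20$. Call an ear *good* if it satisfies (7) and contains a remote node. A good ear gives an extension of Type I with that node as its hinge.

For a fixed $z\in Z$ in a narrow pocket, all non-remote nodes are within $D/10$ of $z$, while some node of $U$ is at distance at least $D/2$ from $z$. Hence remote nodes exist, and

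$$\operatorname{diam}U'\le\tfrac12\operatorname{diam}U\quad\text{if }U'\subset U\text{ has no remote node.} \tag{8}$$

**Lemma 5.** *Let $R_0$ be an ear of a narrow pocket $U$ whose ends are at distance $\ell\ge\frac14\operatorname{diam}Z$. There is a family of at most three good ears with the following property. For every interior node $u$ of $R_0$, some ear $R$ of the family either contains $u$, or leaves $u$ in a component of $U-R$ without remote nodes.*

*Proof.* Write $R_0=(u_0=a,u_1,\dots,u_m=b)$. If $R_0$ has a remote node, take $R_0$ itself.

Otherwise, consider the components of $U-R_0$ that contain remote nodes. They are pockets relative to $W\cup R_0$, and each is adjacent to the interior of $R_0$. A *detour* is an ear of one of them that contains a remote node and has at least one end in the interior of $R_0$. By Lemma 3(1), every interior node of $R_0$ adjacent to such a component is an end of a detour.

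Suppose that a detour has an end in $Z$ at distance at least $\ell/3$ from both $a$ and $b$. Continuing it along $R_0$ to $a$, and to $b$, gives two good ears that cover $R_0$.

We may thus assume that every end of a detour in $Z$ is within $\ell/3$ of $a$ or of $b$. Label it $0$ or $m$ accordingly, and label $u_i$ by $i$. The labels of the ends of a detour form its *span* $[i,j]$, with $i<j$. Rerouting $R_0$ through the detour gives a good ear that contains all the interior nodes $u_k$ with $k\le i$ or $k\ge j$.

Let $i^*$ be the largest left label and $j^*$ the smallest right label among all spans. Take detours $R_1$ and $R_2$ with spans $[i_1,j^*]$ and $[i^*,j_2]$. Their two reroutings cover the interior of $R_0$, except for the nodes $u_k$ with $i^*<k<j^*$. Suppose that there are such *middle* nodes. None of them is an end of a detour, so none is adjacent to a component of $U-R_0$ with a remote node.

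If some detour has span $[i^*,j^*]$, then its rerouting leaves the middle nodes in a component without remote nodes. We take it as the third ear.

Otherwise, $i_1<i^*<j^*<j_2$. In this case $R_1$ and $R_2$ belong to different components. Indeed, if they did not, then Lemma 3(1) applied to a remote node of $R_1$ and $t=u_{i^*}$ would give a detour with span $[i_1,i^*]$ or $[i^*,j^*]$, and both are impossible.

The third ear now follows $R_0$ to $u_{i_1}$, then $R_1$ to $u_{j^*}$, then $R_0$ backwards to $u_{i^*}$, then $R_2$, and finally $R_0$ to $b$. The first part is omitted if $i_1=0$, and the last if $j_2=m$. Its ends are at distance at least $\ell/3$, so it is good, and it contains the middle nodes. ∎

**Lemma 6.** *All the nodes of a 2-rooted graph can be placed by extensions of generation $O(\log2\Delta)$.*

*Proof.* Lemma 3(1), the remark on wide pockets, Lemma 5 and (8) give the following fact.

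> (∗) For every node $u$ of a pocket, a single extension either places $u$ or leaves it in a pocket of at most half the diameter.

Fix a pocket $U$, and call a connected subset *heavy* if it has more than $|U|/2$ nodes. Call a later pocket inside $U$ *bad* if it is heavy and has diameter greater than $\frac12\operatorname{diam}U$. We show that at most twelve extensions leave no bad pocket. By (∗), for any $X\subset U$ we can ensure with $|X|$ extensions that no bad pocket meets $X$.

Let $\Gamma$ be given by Lemma 3(2). By Lemma 3(1), it is covered by at most two ears whose ends are at distance at least $\frac14\operatorname{diam}Z$. When $\Gamma$ is a cycle, these ears differ only in the arc of $\Gamma$ that they use.

If $U$ is wide, place one of these ears, and place the remaining arc as a brace. This single extension leaves no heavy pocket.

Suppose that $U$ is narrow. Applying Lemma 5 to the two ears gives at most six good ears. Let $R$ be one of them. If $U-R$ has no heavy component, we are done. Otherwise, let $U'$ be that component, and apply Lemma 3(2) to it to obtain $\Gamma'\subset U'$. Every heavy subset of $U-R$ meets $\Gamma'$.

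If $U$ contains three disjoint paths from $\Gamma'$ to the interior of $R$, then $\Gamma'$ is a cycle, and two of the paths end on the same leg. These two paths and one arc of $\Gamma'$ form a first brace, and the other arc forms a second brace. Again, one extension leaves no heavy pocket.

Otherwise, Menger's theorem gives $X_R\subset U$ with $|X_R|\le2$ such that no component of $U-X_R$ meets both $\Gamma'$ and $R$. Suppose that $U-X_R$ has a heavy component that meets $R$. This component misses $\Gamma'$, so $U-R-X_R$ has no heavy subset. Placing $R$ and applying (∗) to $X_R$ then leaves no bad pocket.

In the only remaining case, for each of the good ears $R$, all heavy subsets of $U-X_R$ miss $R$. Let $X=\bigcup_RX_R$, so that $|X|\le12$. A heavy subset of $U-X$ meets $\Gamma$ but misses all these ears. By Lemma 5 it has no remote node, and (8) applies. Hence applying (∗) to $X$ leaves no bad pocket.

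Thus twelve generations suffice to halve the size or the diameter of a pocket. A pocket with at least two nodes has diameter in $[1,\Delta]$, and a single node is placed by one extension. The claim follows. ∎

The ears and braces of Lemma 6 define $L$ through (4). Let $L_0$ be $L$ without the rows and columns of the roots.

### 5.3 Gains for the whole team

**Proposition 7.** *There is a diagonal $K_0$ of polynomial norm such that $K_0L_0$ is tame.*

*Proof.* We call the hinges *slow*. On the ear of each extension, the neighbors of the two ends are *medium*, unless they are hinges. All other non-root nodes are *fast*. We find polynomial gains that make each of the following matrices tame:

1. the fast block of $L_0$;
2. the medium block of the Schur complement that eliminates the fast nodes;
3. the Schur complement that eliminates both the fast and the medium nodes.

Lemma 1 then applies first to the slow and medium nodes, and next to their union and the fast nodes. This proves the proposition.

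*Fast nodes.* The tension of a fast node involves only nodes placed by its own extension. Hence the fast block is block diagonal over the extensions. Each block is triangular with at most three levels: the fast stretches of the ear, the first brace, and the second brace. Lemma 2 makes the diagonal blocks tame. Since the number of levels is bounded, the fast block is tame.

For the other two matrices, fix $s$ with $\operatorname{Re}s\ge0$. We bound every solution of the resolvent equation whose right-hand side $w$ satisfies $|w_i|\le1$. Such a bound also proves invertibility. We extend the solution to a vector $x$ that vanishes at the roots and has zero tension at the eliminated nodes.

*Medium nodes.* Here $x$ also vanishes at the hinges, and thus on all the nodes placed by extensions of Type II. In Type I, a medium node $a'$ lies on a long leg $(a,a',\dots,c)$, where $c$ is the hinge. By the elimination rule, we can choose its gain so that

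$$(s+1)x_{a'}=\frac{q_{a'}-q_c}{q_a-q_c}\,x_a+w_{a'}.$$

Every newly placed node $i$ on this leg or on its braces satisfies $x_i=\frac{q_i-q_c}{q_{a'}-q_c}x_{a'}$. Therefore

$$|x_i|\le240|x_a|+\Delta.$$

There are $O(\log2\Delta)$ generations, so $x$ is polynomial.

*Gains of the slow nodes.* Now all the tensions vanish except at the hinges. Thus $x$ is an affine function of $q$ on each leg together with its braces. Let $\gamma>1$ be an absolute constant, fixed below, and consider an extension of generation $g$.

For Type I, let $c$ be the hinge, and let $\alpha,\beta,d$ be given by (5) for the triple $a,c,b$. We take

$$k_c=\gamma^g\varepsilon/d,\qquad \varepsilon:=|q_a-q_b|/D\ge1/\Delta.$$

Note that $\varepsilon|\alpha|,\varepsilon|\beta|\le1$.

For Type II, let $z_1,z_2,z_3$ be the successive increments of $q$ along $a,a',b',b$. The tension matrix of the hinges, multiplied by $D$, is

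$$S=D\begin{bmatrix}z_1^{-1}+z_2^{-1}&-z_2^{-1}\\-z_2^{-1}&z_2^{-1}+z_3^{-1}\end{bmatrix},\qquad \det S=\frac{D^2(q_b-q_a)}{z_1z_2z_3}.$$

By Definition 4, $\|S\|$ and $|\det S|^{\pm1}$ are at most $C$. Also $|S_{11}|,|S_{22}|\ge1/\Delta$. By symmetry, assume $|S_{11}|\ge|S_{22}|$. Choose $\kappa_1,\kappa_2$ such that

$$\kappa_1\kappa_2\det S=1,\qquad |\kappa_1|=4|\kappa_2|,\qquad \kappa_1S_{11}>0,$$

and give the hinges the gains $\gamma^gD\kappa_1$ and $\gamma^gD\kappa_2$.

The matrix $B=\operatorname{diag}(\kappa_1,\kappa_2)S$ has determinant $1$, and $\|B\|=\|B^{-1}\|\le C_0$ for an absolute constant $C_0\ge1$. Each eigenvalue $\zeta$ satisfies

$$(1+|\zeta|^{-2})\operatorname{Re}\zeta=\operatorname{Re}\operatorname{tr}B\ge\tfrac34|\kappa_1S_{11}|,$$

so $\operatorname{Re}\zeta\ge1/(C\Delta)$. Hence, for $\operatorname{Re}\sigma\ge0$,

$$\|(\sigma I+B)^{-1}\|\le\begin{cases}C\Delta^2&\text{if }(2C_0)^{-1}\le|\sigma|\le2C_0,\\ 2C_0&\text{otherwise.}\end{cases} \tag{9}$$

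We set $\gamma=5C_0^2$. For our fixed $s$, at most one generation $g$ has $\sigma=s/\gamma^g$ in the first case of (9). We call it *resonant*.

*Estimate for the slow nodes.* Put $m_g=|s|/\gamma^g+1/\Delta$. We define increasing numbers $Y_g$, with $Y_1=\Delta$, such that every pocket extended in generation $g$ has an affine function $f$ with

$$|f(q_i)|\le Y_g\ \text{ on }U\cup Z,\qquad |x_i-f(q_i)|\le m_gY_g\ \text{ on }Z. \tag{10}$$

For $g=1$, take $f=0$. For the inductive step, write $m=m_g$, $Y=Y_g$, $\sigma=s/\gamma^g$ and $e_i=x_i-f(q_i)$. Note that $mY\ge1$.

For Type I, the resolvent equation reads

$$(\sigma+\varepsilon)e_c=\varepsilon(\alpha e_a+\beta e_b)-\sigma f(q_c)+w_c/\gamma^g .$$

The right-hand side has modulus at most $4mY$, and $|\sigma+\varepsilon|\ge(|\sigma|+\varepsilon)/2$. Since $|\sigma|+\varepsilon\ge m$, we obtain

$$|e_c|\le8Y,\qquad \varepsilon|e_c|\le8mY. \tag{11}$$

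Name the ends so that the leg from $a$ to $c$ is long, and set

$$f'(z)=f(z)+e_c\,\frac{z-q_a}{q_c-q_a}.$$

The first bound in (11) gives $|f'|\le CY$ on $U\cup Z$. By (7), $\operatorname{diam}Z\le12\varepsilon D$, so the second bound gives $|x_i-f'(q_i)|\le CmY$ on $Z$. At the hinge, $x_c=f'(q_c)$.

For Type II, the vector $(\sigma I+B)(e_{a'},e_{b'})^T$ consists of bounded multiples of $e_a$, $e_b$, $\sigma f$ and $w$. Its norm is therefore at most $CmY$. We keep $f'=f$. By (9), the errors at the hinges are at most $CmY$, with an extra factor $\Delta^2$ in the resonant generation.

For both types, every other newly placed node lies on a long leg or on its braces. There, $x_i-f'(q_i)$ is an affine function of $q_i$ that we have bounded at two points at distance at least $D/240$. Hence the same bound, up to a constant factor, holds at all the newly placed nodes.

The neighbors of a new pocket lie in $Z$ or are newly placed, and $m_g\le\gamma m_{g+1}$. Therefore (10) holds in the next generation with $Y_{g+1}=CY_g$, except that $Y_{g+1}=C\Delta^2Y_g$ in the resonant generation.

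By Lemma 6, all the $Y_g$ are polynomial. The value of $x$ at a hinge of generation $g$ is at most $(1+m_{g+1})Y_{g+1}$ in modulus. This is polynomial when $|s|$ is at most one plus twice the norm of the slow matrix. For larger $|s|$, the Neumann series bounds the resolvent. ∎

### 5.4 A polynomial bound for the gain $h$

We can now state the main result.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $\mathcal G$ be undirected and 2-rooted, let $p^*$ have distinct entries and aspect ratio $\Delta$, and put $P=(2\Delta)^C$. There are constant weights and gains in (1), with $|k_i\omega_{ij}|\le1$ and at most two nonzero weights per agent, such that for all commands and every $h>0$ with $h\ge2P\nu$, the solutions of (3) satisfy*

$$\operatorname{dist}(p(t),\mathcal S)\le P\,e^{-ht/P}\operatorname{dist}(p(0),\mathcal S)+\frac Ph\sup_{\tau\le t}\|\eta(\tau)\|. \tag{12}$$

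*If $\eta=0$, then $p(t)=c_1(t)\mathbf 1_n+c_2(t)p^*$ up to an error that decays at rate at least $h/P$, where $\dot c_1=vc_2$ and $\dot c_2=\lambda c_2$.*

*Proof.* Take the gains of Proposition 7 and divide them by a common polynomial factor, so that $|k_i\omega_{ij}|\le1$. The resulting matrix $A=K_0L_0$ is tame. By Plancherel's theorem and (2),

$$Q=\int_0^\infty e^{-A^Ht}e^{-At}\,dt$$

has polynomial norm. Moreover, $A^HQ+QA=I$ and $Q\ge I/(2\|A\|)$.

Write $p=b_1\mathbf 1_n+b_2p^*+e$, where $e=\Pi p$ vanishes at the roots. The projection $\Pi$ has polynomial norm, and

$$\operatorname{dist}(p,\mathcal S)\le\|e\|\le\|\Pi\|\operatorname{dist}(p,\mathcal S).$$

The root rows of $L$ vanish, and $M\mathcal S\subset\mathcal S$. Thus, on the non-root coordinates,

$$\dot e=-hAe+\Pi Me+\Pi\eta .$$

For $V=e^HQe$ and a polynomial $P_1$, we obtain

$$\dot V\le-(h-P_1\nu)\|e\|^2+P_1\|e\|\|\eta\|.$$

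If $h\ge2P_1\nu$, then $\dot V\le-\frac h4\|e\|^2+P_1^2\|\eta\|^2/h$. Integrating gives (12) for a large enough $C$.

Let $\eta=0$. The vector $b=(b_1/\Delta,b_2)^T$ satisfies

$$\dot b=\begin{bmatrix}0&v/\Delta\\0&\lambda\end{bmatrix}b+r(t),$$

where $r$ is a bounded linear function of $e$. The transition matrix satisfies $\|\Phi(t,\tau)\|\le e^{\nu|t-\tau|}$, and $h/P>\nu$. Hence $b(t)+\int_t^\infty\Phi(t,\tau)r(\tau)\,d\tau$ is a solution of the unforced equation, and its difference from $b(t)$ decays at rate at least $h/P$. ∎

The design process is summarized as follows.

**Algorithm 9.**

1. Construct the ears, hinges and braces of Lemma 6, and define the weights by (4).
2. Compute the fast gains from Lemma 2, and the medium and slow gains from Proposition 7.
3. Separate the three groups as in Lemma 1, and normalize the gains.
4. Compute the motion parameters of Section 4, and choose $h\ge2P\nu$.

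## 6 Applications, lower bounds and comparisons

*Maneuvers.* The shaped consensus, the enclosing of an agent $j$, and the translations of [7] correspond to $\operatorname{Re}\lambda<0$, to imaginary $\lambda$ with $v=-\lambda q_j$, and to $\lambda=0$, respectively. Theorem 8 provides one set of gains for all of them, and it allows arbitrary simultaneous switching of the commands. In a shaped consensus, the shape error decays at least twice as fast as the formation contracts.

*Sampled implementation.* Consider the iteration $p^+=(I-\tau KL)p$ with $\tau=1/(2\|A\|^2\|Q\|)$. Then $V^+\le V-\frac\tau2\|e\|^2$. Thus memoryless agents reduce the shape error by a factor $\epsilon\in(0,1)$ in $(2\Delta)^C\log(2/\epsilon)$ synchronous rounds of sensing and moving.

*Lower bounds.* The dependence on $\Delta$ and the reciprocity of the sensing are both necessary.

**Proposition 10.** *Consider (1) with $h=1$, $\eta=0$ and $|k_i\omega_{ij}|\le1$. Suppose that (12) holds with some number $P$ for all initial conditions.*

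1. *For every $\Delta\ge3$, there is a shape on the undirected path with four nodes for which necessarily $P\ge\Delta-1$.*
2. *For every even $n\ge4$, there are a directed 2-rooted graph and a stabilizable shape with $\Delta=O(\sqrt n)$ for which necessarily $32nP^3\ge(3/2)^{n-2}-1$.*

*Proof.* (1) Up to a translation, take $p^*=(0,\Delta-1,1,\Delta)$. The condition $Lp^*=0$ forces the two end rows to vanish. It also bounds the other two diagonal entries of $KL$ by $1/(\Delta-1)$ in modulus. Their sum is the sum of the two nonzero eigenvalues, and its real part must be at least $2/P$.

(2) Put two roots without neighbors at $0$ and $1$. Number the other $m=n-2$ agents cyclically. Place the odd ones within $1/30$ of $2/3$ and the even ones within $1/30$ of $1/3$, on a grid of spacing of order $n^{-1/2}$. Agent $i$ senses agent $i+1$ and one root, namely $0$ if $i$ is odd and $1$ if $i$ is even. This graph is 2-rooted.

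All admissible weights give a non-root block $A=K_0(I-G)$, where $K_0$ is diagonal and the only nonzero entries of $G$ are

$$G_{i,i+1}=g_i=\begin{cases}q_i/q_{i+1}&i\text{ odd},\\(q_i-1)/(q_{i+1}-1)&i\text{ even}.\end{cases}$$

Here $3/2\le|g_i|\le3$. All leading principal minors of $I-G$ are nonzero, which by [3] guarantees a stabilizing complex diagonal $K_0$.

The bound on the weights gives $\|A\|\le2$. Every eigenvalue of $A$ has real part at least $1/P$, so $\operatorname{Re}\operatorname{tr}A^{-1}\ge m/(4P)$.

A vector $e$ that vanishes at the roots satisfies $\|e\|\le2n\operatorname{dist}(e,\mathcal S)$. Integrating (12) therefore gives $\|A^{-1}\|\le2nP^2$, and $\|K_0^{-1}\|=\|(I-G)A^{-1}\|\le8nP^2$. Every diagonal entry of $(I-G)^{-1}$ equals $(1-\prod g_i)^{-1}$. Hence

$$\frac m{4P}\le|\operatorname{tr}A^{-1}|\le\frac{8mnP^2}{(3/2)^m-1}.\qquad∎$$

In the second example, $I-G$ has bounded condition number, so the exponential cost comes from stabilization alone. If the same links are made reciprocal, then Theorem 8 reduces the cost to a polynomial in $n$.

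*Comparisons.* For regular polygons on a chain, $K=I$ is known to be stabilizing [8]. The semidefinite design in [5] optimizes a symmetric gain matrix, but it assumes a universally rigid graph. The recent laws in [16,4] need only a tree and also fix the size of the formation. However, they are nonlinear, and the neighbors exchange messages. Theorem 8 keeps the linear, communication-free law of [11,7] and its original graph condition.

## 7 Conclusions

On every undirected 2-rooted graph, the complex Laplacian can stabilize and maneuver every planar shape with distinct points, with gain, overshoot and disturbance amplification polynomial in the aspect ratio. The corresponding statement for directed graphs is false.

Our weights are computed centrally, and the exponent from the proof is too large to serve as a tuning rule. The optimal exponent, which is at least one by Proposition 10, remains open.

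## References

[1] A. Aggarwal and R. J. Anderson. A random NC algorithm for depth first search. *Combinatorica*, 8, 1988.

[2] R. Baeza-Yates, J. Culberson, and G. Rawlins. Searching in the plane. *Information and Computation*, 106, 1993.

[3] C. S. Ballantine. Stabilization by a diagonal matrix. *Proceedings of the AMS*, 25, 1970.

[4] J. Bautista Villar, J. Zhao, N. Ryzhov Rando, and H. García de Marina. Planar formation control on trees is convex in lifted coordinates. arXiv:2612.21932, 2026.

[5] K. Fathian, S. Safaoui, T. H. Summers, and N. R. Gans. Robust distributed planar formation control for higher-order holonomic and nonholonomic agents. arXiv:1807.11058.

[6] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54, 1958.

[7] H. García de Marina. Distributed formation maneuver control by manipulating the complex Laplacian. arXiv:2009.07625, 2020.

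[8] H. García de Marina, B. Jayawardhana, and M. Cao. Distributed algorithm for controlling scale-free polygonal formations. *IFAC World Congress*, 2017.

[9] M.-Y. Kao. All graphs have cycle separators and planar directed depth-first search is in DNC. *Aegean Workshop on Computing*, 1988.

[10] P. Kokotović, H. K. Khalil, and J. O'Reilly. *Singular Perturbation Methods in Control*. Academic Press, 1986.

[11] Z. Lin, L. Wang, Z. Han, and M. Fu. Distributed formation control of multi-agent systems using complex Laplacian. *IEEE Transactions on Automatic Control*, 59, 2014.

[12] Z. Lin, L. Wang, Z. Han, and M. Fu. A graph Laplacian approach to coordinate-free formation stabilization for directed networks. *IEEE Transactions on Automatic Control*, 61, 2016.

[13] A. Olshevsky and J. N. Tsitsiklis. Convergence speed in distributed consensus and averaging. *SIAM Journal on Control and Optimization*, 48, 2009.

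[14] P. Seiler, A. Pant, and K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Transactions on Automatic Control*, 49, 2004.

[15] H. Yserentant. On the multi-level splitting of finite element spaces. *Numerische Mathematik*, 49, 1986.

[16] J. Zhao, Y. Wu, and H. García de Marina. Almost-global planar formation control on any connected graph without a common orientation. arXiv:2611.27595, 2026.
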